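# A square-root law for activity preserving graph simplification

Claude

*Autonomous unpublished manuscript*

**Abstract** A set of arcs explains a propagation trace if it connects every activated node to a source along a path that respects the order of activation. Explaining $T$ traces on $n$ nodes can require on the order of $nT$ arcs. We prove that on every undirected graph $n\sqrt T$ arcs suffice in expectation, up to logarithmic factors, under either of two conditions. The first is model-free: of two adjacent inactive nodes, the one more exposed to active neighbors is, up to a constant factor, at least as likely to be activated next. The second covers independent transmission delays whose continuous distribution function $F$ satisfies $F*F\ge cF^2$. This includes exponential, gamma and Weibull delays, with or without transmission failures. The bound is tight up to logarithmic factors, and the second condition is essentially necessary: for identically distributed continuous delays, $n^{1+o(1)}\sqrt T$ arcs suffice on all undirected graphs if and only if $F*F\ge F^{2+o(1)}$. The same law limits network reconstruction. With exponential delays, all but roughly $n\sqrt T$ edges of any undirected graph are individually undetectable from $T$ timestamped traces.

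**Keywords** Information propagation · Graph sparsification · Network reconstruction

## 1 Introduction

Bonchi et al. (2013) proposed to simplify a network by keeping only the arcs needed to explain the activity observed on it. Their formulation is combinatorial and makes no reference to a propagation model. They showed that finding a smallest such set is NP-hard, gave heuristics, and applied them to network reconstruction.

This approach rests on a premise that optimization alone cannot justify, namely that a small explanation exists. One trace on $n$ nodes is explained by at most $n$ arcs, so $T$ traces are explained by at most $nT$. In the worst case this cannot be improved. In this paper we ask how many arcs are needed when the graph is arbitrary but the traces come from a contagion. The answer matters for two tasks.

*Simplification.* It tells us how far a network can be reduced without losing any observed activity.

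*Network reconstruction.* An arc that is not needed to explain the data will be missed by a method that looks for small explanations. We will see that, with exponential delays, the same limit applies to every method.

Two examples show what can happen. First, let the graph be a clique whose nodes are activated in random order, and let every node keep $D$ random incoming arcs. The $i$-th node of a trace has no kept arc from an earlier node with probability about $e^{-Di/n}$. So about $n/D$ nodes per trace need an extra arc. The total is $nD+Tn/D$, which is $2n\sqrt T$ for $D=\sqrt T$.

Second, let the graph be the complete bipartite graph $K_{D,D}$, and let every transmission take between $1$ and $1.5$ time units. The source then activates the whole opposite side before anything else happens, so all of its outgoing arcs are needed. Here $T\le D$ traces with distinct sources need $nT/2$ arcs.

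We show that the first behavior is shared by all undirected graphs and by a wide range of processes. Our results are the following.

- **A model-free bound.** Suppose that the edges have symmetric weights in $[1,W]$ and that a more exposed node is never $K$ times less likely to be activated than a less exposed neighbor. Then $O(n\sqrt{KT}\log(nW))$ arcs explain $T$ traces in expectation (Theorem 2). The process may otherwise be adaptive and may change from trace to trace.
- **Arbitrary continuous delays.** Suppose that arcs have independent delays with distribution function $F$, and let $K$ bound $F/\sqrt{F*F}$. Then $O(n\sqrt{KT}\log^{3/2}n)$ arcs suffice in expectation (Theorem 3). The theorem also allows the delay law to vary across edges.
- **Sharpness.** The factors $\sqrt T$ and $\sqrt K$ are necessary (Theorem 1). This gives an exact criterion for the delay laws that obey the square-root law up to a factor $n^{o(1)}$ (Theorem 4).
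- **Reconstruction.** With exponential delays of symmetric rates in $[1,W]$, all but $O(n\sqrt T\log(nW))$ edges can be deleted, one at a time, with little effect on the distribution of $T$ timestamped traces (Theorem 5). Hence every graph of average degree $d$ needs $\Omega(d^2/\log^2(nW))$ traces to be told apart from its subgraphs.

The upper bounds are constructive. They use a random subgraph that is drawn before any trace is seen and that already explains almost every activation.

Sect. 2 discusses related work. Sect. 3 defines the problem and gives the lower bound. Sect. 4 contains the algorithm and its analysis, Sect. 5 treats reconstruction, and Sect. 6 lists open problems.

## 2 Related work

The quantity we study is the optimum of the MINARCSET problem of Bonchi et al. (2013) at full coverage. Huang et al. (2017), following Angluin et al. (2015), study an undirected version as network construction with ordered constraints, and give logarithmic approximation and hardness results. Li et al. (2016) use minimal hitting sets to learn a graph from cascades. Mathioudakis et al. (2011) sparsify a network by maximizing likelihood. We know of no earlier bound on the size of the optimum that improves on $nT$ and holds for all undirected graphs.

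Square-root bounds are familiar from distance preservers (Coppersmith and Elkin 2006) and reachability preservers (Abboud and Bodwin 2018). There each demand is a single pair of nodes in a fixed graph, whereas each of our traces has up to $n$ demands in an acyclic graph of its own. Goemans and Vondrák (2006) find a small edge set that is likely to contain the minimum spanning tree of a random subgraph. Our algorithm is the standard alteration method for hitting sets (Alon and Spencer 2016), and its guarantee resembles the sampling lemma of Karger et al. (1995). What is new is the proof that few activations escape the sample.

Continuous-time delay models were introduced to network inference by Gomez-Rodriguez et al. (2010, 2011). Sample complexity bounds are given by Netrapalli and Sanghavi (2012), Abrahao et al. (2013), Daneshmand et al. (2014), and Park and Honorio (2016). Closest to Theorem 5 is the result of Abrahao et al. that, with exponential delays of equal rate, $\Omega(n^2/\log^2 n)$ traces are needed to distinguish a clique from a clique with one edge removed. Theorem 5 extends this quadratic bound from the clique to every graph. For equal rates it also saves one logarithm.

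## 3 Problem definition

**Underlying graph.** The graph $G=(N,A)$ has $n\ge2$ nodes and maximum degree $\Delta\ge1$. It is undirected: every edge consists of two opposite arcs.

**Traces over the graph.** A trace $\phi$ assigns an activation time $\tau_v\in[0,\infty]$ to each node, where $\infty$ means that the node is never activated. For an activated node $v$, let $P_\phi(v)$ be the set of neighbors activated strictly before $v$. We call $v$ a *source* if $P_\phi(v)$ is empty, and an *adopter* otherwise.

**Definition 1** (EXPLANATION) A set $A'\subseteq A$ *explains* an adopter $v$ of $\phi$ if it contains an arc $(u,v)$ with $u\in P_\phi(v)$. For a collection $\Pi$ of $T$ traces, $\mathrm{opt}(\Pi)$ is the least size of a set that explains every adopter of every trace.

By induction on activation time, $A'$ explains all adopters if and only if each of them is reachable from a source by an order-respecting path in $A'$. Thus $\mathrm{opt}(\Pi)$ is the optimum of MINARCSET with coverage ratio $\eta=1$.

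**Propagation.** We consider two classes of processes. In both, an arbitrary set of *seeds* is active at time $0$.

**Definition 2** (FAIR PROCESS) Let the edges have weights $w_{uv}=w_{vu}\in[1,W]$. The *exposure* $x_v$ of an inactive node is the total weight of its edges to active nodes. In each step, given the history, an inactive node $v$ is activated with probability $p_v$, and the process stops with probability $1-\sum_vp_v$. The process is *$K$-fair*, for $K\ge1$, if
$$p_v\le Kp_u\quad\text{whenever $u,v$ are adjacent, inactive, and } 0<x_v<x_u .$$

For example, $p_v$ may be proportional to $s_vf(x_v)$, where $f$ is any nondecreasing function and $s_v\in[1,K]$. The case $f(x)=x$, $s_v=1$ is the activation order under exponential delays with rates $w_{uv}$. Other choices give saturation, complex contagion, and thresholds on exposure with random updates. Both $f$ and the $s_v$ may depend on the history.

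A *delay law* is a continuous nondecreasing function $F:\mathbb R\to[0,1]$ with $F(0)=0$. It is the distribution function of a delay in $(0,\infty]$, where $\infty$ represents a failed transmission.

**Definition 3** (DELAY PROCESS) Each arc $a$ has an independent delay $X_a$ with law $F_a$, independent of the seeds, and $\tau_v$ is the distance from the seeds to $v$. The edges are partitioned into $r$ *types*. Type $j$ has a reference law $F_j$ such that $F_j\le F_a\le\gamma F_j$ for both arcs of each of its edges.

We treat $\gamma\ge1$ as a constant. Almost surely the adopters have distinct activation times and unique shortest paths. The last arc of the path to $v$ is its *activating arc*.

Write $F^{(2)}=F*F$ for the distribution function of the sum of two independent delays with law $F$. Then
$$F(t/2)^2\le F^{(2)}(t)\le F(t)^2. \tag{1}$$

**Definition 4** (LATENCY) For $F(t)>0$ put $\kappa(F,t)=F(t)/\sqrt{F^{(2)}(t)}\in[1,\infty]$. The *latency* $\kappa_n(F)$ is the supremum of $\kappa(F,t)$ over all $t$ with $F(t)\ge n^{-4}$, and is $1$ if there is no such $t$.

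By (1), if $F(t)\le cF(t/2)$ for all $t$, then $\kappa_n(F)\le c$. Gamma and Weibull laws of shape $\alpha$ satisfy this with $c=2^\alpha$. These include the exponential and Rayleigh laws. Rescaling time, or multiplying $F$ by a transmission probability, preserves the inequality.

For such an $F$, suppose that each edge $e$ has its own law $p_eF(\nu_et)$, with $p_e\in[1/W,1]$ and $\nu_e\in[1,W]$. Rounding $p_e$ and $\nu_e$ down to powers of two gives $r=O(\log^2(2W))$ types with $\gamma=2^{\alpha+1}$.

### 3.1 Problem characterization

No bound better than $nT$ holds for directed graphs. Orient all edges of $K_{T,T}$ from left to right, and start one trace with exponential delays at each left node. All $nT/2$ arcs are then needed. For undirected graphs we have the following lower bound.

**Theorem 1** *Let $F$ be a delay law, and let $t>0$ and integers $D,T\ge1$ satisfy*
$$D\le TF(t)\qquad\text{and}\qquad D^2F^{(2)}(t)\le\tfrac12 .$$
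*Let $G$ consist of one or more disjoint copies of $K_{D,D}$, with law $F$ on every arc. Let $\Pi$ consist of $T$ independent traces, each with one uniformly random seed in each copy. Then $\mathbb E\,\mathrm{opt}(\Pi)\ge nD/5$.*

*Proof* Fix an arc $(s,v)$ and suppose that $s$ is the seed of its copy. Consider the event that $X_{sv}\le t$ and that no path $s\to v'\to s'$ with $v'\ne v$ and $s'\ne s$ has length at most $t$. The two conditions concern disjoint sets of arcs. The event therefore has probability at least $F(t)(1-D^2F^{(2)}(t))\ge F(t)/2$.

The first node after $s$ to be activated on the side of $s$, if there is one, is reached by a path of two arcs. On our event this path goes through $v$ or is longer than $t$. In both cases it ends after $\tau_v$. Hence $P_\phi(v)=\{s\}$, and every explanation contains $(s,v)$.

Each trace thus forces the arc with probability at least $F(t)/(4D)\ge1/(4T)$. Some trace forces it with probability at least $1-e^{-1/4}>1/5$. There are $nD$ arcs. $\square$

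Three choices of the parameters are of interest.

1. If $T\ge2$ and $F(t)=T^{-1/2}$, then by (1) we may take $D=\lfloor\sqrt{T/2}\rfloor$. So $\Omega(n\sqrt T)$ arcs are needed, in particular for exponential delays, which are $1$-fair.
2. If $0<F^{(2)}(t)\le\frac12$, we may take
$$D=\big\lfloor(2F^{(2)}(t))^{-1/2}\big\rfloor,\qquad T=\Big\lceil 1\big/\big(F(t)\sqrt{F^{(2)}(t)}\big)\Big\rceil. \tag{2}$$
Then $\sqrt{\kappa(F,t)T}\le4D$, so $\Omega(n\sqrt{\kappa(F,t)T})$ arcs are needed.
3. If $F^{(2)}(t)=0<F(t)$, we may take $D=\lfloor TF(t)\rfloor$ for all large $T$. So a law with a positive minimum delay can require $\Omega(nT)$ arcs.

## 4 Algorithms

### 4.1 Sample and patch

Give each node $v$ at most $J$ probability distributions $\mu_{v,j}$ on its neighbors. They will depend only on the graph and its weights or types. For an integer $D\ge1$ the algorithm has two steps.

1. For every $v$ and $j$, draw $D$ independent neighbors $u$ from $\mu_{v,j}$ and keep the arcs $(u,v)$. Call the result the *backbone*.
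2. For every trace and every adopter that the backbone does not explain, add one arc that explains it.

The cost of the second step is governed by the *load* of a trace,
$$\rho(\phi)=\sum_{v\text{ adopter}}\ \frac1{\max_j\mu_{v,j}(P_\phi(v))}.$$

**Lemma 1** *The backbone has at most $nJD$ arcs. In expectation it leaves at most $\rho(\phi)/D$ adopters of a fixed trace $\phi$ unexplained. Consequently, if each of $T$ random traces has expected load at most $Mn$, then the algorithm explains all of them with at most $n(JD+TM/D)$ arcs in expectation.*

*Proof* If $\mu_{v,j}(P_\phi(v))=\pi$, then $v$ is unexplained with probability at most $(1-\pi)^D\le1/(\pi D)$. Sum over adopters and traces. $\square$

The traces need not be independent of each other. It remains to show that the expected load is nearly linear in $n$. The reason will be the same in both classes of processes. Nodes that are activated with little exposure expose their neighbors, and those neighbors then expose the remaining nodes of low exposure.

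### 4.2 Fair processes

Let $\Lambda=1+\log_2(\Delta W)$. For integers $0\le j\le\log_2(\Delta W)$ and neighbors $u$ of $v$, define
$$S_{v,j}=\sum_{u'\sim v}\min\{1,w_{u'v}/2^j\},\qquad \mu_{v,j}(u)=\frac{\min\{1,w_{uv}/2^j\}}{S_{v,j}} .$$
There are $J\le\Lambda$ distributions per node. If $W=1$ they are all uniform, and we take $J=1$. For an adopter $v$, let $j(v)=\lfloor\log_2x_v\rfloor$, where $x_v$ is its exposure at the moment of activation.

**Lemma 2** *In a $K$-fair process, $\mathbb E\sum_{v\text{ adopter}}S_{v,j(v)}\le6K\Lambda n$.*

*Proof* Put $g(w,x)=\min\{1,w/\max(1,x)\}$. Whenever a step raises the exposure of an inactive node from $x$ to $x+w$, charge $g(w,x)$ to that node. A node receives at most one charge with $x=0$. Its other charges have $x\ge1$ and are at most $\log_2((x+w)/x)$, and these bounds telescope. So every node is charged at most $\Lambda$, and all charges together are at most $\Lambda n$.

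When an adopter $v$ is activated, let $Z_v$ be the sum of $g(w_{uv},x_v)$ over its inactive neighbors $u$. We split the terms according to the exposures just before this step.

A term with $x_u\le x_v$ is at most $g(w_{uv},x_u)$, which is the charge that $u$ receives in this step. Such terms add up to at most $\Lambda n$.

Now consider the terms with $x_u>x_v$. Given the history, their expected total in one step is
$$\sum_{(v,u)}p_v\,g(w_{uv},x_v)\ \le\ K\sum_{(v,u)}p_u\,g(w_{uv},x_v),$$
where both sums range over adjacent inactive pairs with $0<x_v<x_u$. Observe that $g(w_{uv},x_v)$ is the charge that $v$ receives if $u$ is activated. The right side is therefore at most $K$ times the expected charge of the step. Summing over the steps and adding the first kind of term, we get $\mathbb E\sum_vZ_v\le(1+K)\Lambda n$.

Finally, $x_v<2^{j(v)+1}$, and the weights of the earlier neighbors of $v$ add up to $x_v$. Hence
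$$S_{v,j(v)}\le2\sum_{u\sim v}\min\{1,w_{uv}/x_v\}=2(1+Z_v).$$
The lemma follows because $2+2(1+K)\Lambda\le6K\Lambda$. $\square$

**Theorem 2** *Let each trace of $\Pi$ be generated by some $K$-fair process on the same weighted undirected graph. The backbone has at most $\Lambda nD$ arcs and leaves at most $6K\Lambda n/D$ adopters of each trace unexplained in expectation. Moreover,*
$$\mathbb E\,\mathrm{opt}(\Pi)\le6\Lambda\,n\sqrt{KT}.$$
*If $W=1$, the last bound improves to $6n\sqrt{K\Lambda T}$.*

*Proof* For an adopter $v$ we have
$$\sum_{u\in P_\phi(v)}\min\{1,w_{uv}/2^{j(v)}\}\ge\min\{1,x_v/2^{j(v)}\}=1.$$
So its contribution to the load is at most $S_{v,j(v)}$. By Lemma 2 we can apply Lemma 1 with $M=6K\Lambda$. Take $D=\lceil\sqrt{6KT}\rceil$ in general, and $D=\lceil\sqrt{6K\Lambda T}\rceil$ if $W=1$. $\square$

### 4.3 Delay processes

Delay processes need not be fair. A node with one old exposure can be far more likely to be activated than a node with many recent ones. We therefore compare events over an interval of time: one transmission to $v$, against two consecutive transmissions that reach a neighbor $u$ of $v$.

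Let $\mu_{v,j}$ be uniform on the neighbors of $v$ through edges of type $j$, whenever there are any. Thus $J=r$. Put $K=\max_j\kappa_n(F_j)$, and assume that $K<\infty$.

Fix the seeds and one type, with reference law $F$. Until the end of Lemma 3, *neighbor* means neighbor through an edge of this type. The process itself still uses all arcs. Let $b(v)$ be the number of neighbors activated before $v$.

Fix an integer $b\ge1$ and a number $q\in[n^{-4},\frac12]$. For a node $u$ that is not a seed, we define two counts.

- $Q_u$ is the number of neighbors $v$ of $u$ such that $\tau_v<\tau_u$, $b(v)\le b$, and the activating arc of $v$ has the fixed type and a delay $X$ with $q<F(X)\le2q$.
- $L_u$ is the number of neighbors $v$ of $u$ that have at most $b$ neighbors activated strictly before $\tau_u$. We set $L_u=0$ if $\tau_u=\infty$.

Adopters have distinct activation times, so each $v$ is counted in at most $b+1$ of the $L_u$. Hence
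$$\sum_uL_u\le(b+1)n. \tag{3}$$

We use two standard Chernoff bounds (Mitzenmacher and Upfal 2005). If $Y$ is a sum of independent $[0,1]$-valued variables with mean $\mu$, then $\Pr(Y<\mu/2)\le e^{-\mu/8}$, and $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\mu$.

**Lemma 3** $\ \mathbb E\,Q_u=O\big(K\log n\cdot(b+\mathbb E\,L_u)\big)$.

*Proof* If $q\ge\sup F$, then $Q_u=0$. Otherwise choose $x$ with $F(x)=q$, and set
$$z=\sqrt{F^{(2)}(x)}\ \ge\ q/K,\qquad\lambda=10\ln n,\qquad\beta=\min\{b,\lceil\lambda/q\rceil\},\qquad k_0=16\lambda/z .$$

*Step 1: the process without $u$.* Generate the delays as $X_a=\inf\{t:F_a(t)\ge U_a\}$, with independent uniform variables $U_a$. Let $\mathcal G$ be the $\sigma$-field generated by the $U_a$ of the arcs not incident to $u$. Let $t_v$ be the activation time of $v$ in $G-u$, which is determined by $\mathcal G$.

The processes on $G$ and $G-u$ agree before time $\tau_u$. Also, $\tau_u$ is the minimum of $t_v+X_{vu}$ over all arcs entering $u$, and the delays of these arcs are independent of $\mathcal G$.

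Run Dijkstra's algorithm on $G-u$, settling the seeds in a fixed order. Reveal $U_a$ only when the tail of $a$ is settled. Call an arc $(w,v)$ of the fixed type a *candidate* if $v$ is a neighbor of $u$ and $w$ is one of the first $\beta$ neighbors of $v$ to be settled. Number the candidates in the order in which they are revealed. Let $X_i$ be the delay of candidate $i$, and $s_i$ the activation time of its tail, so that $s_1\le s_2\le\cdots$.

Whether an arc is a candidate is known before its uniform variable is revealed. The uniform variables of the candidates therefore form an initial segment of an independent uniform sequence. The same is true of the candidates with any given head.

*Step 2: typical delays.* Let $h(X)=\min\{F(x-X),F(x/2)\}$, with $h(\infty)=0$. Let $\mathcal E\in\mathcal G$ be the event that the following three statements hold.

(i) If $\beta<b$, every node that is the head of $\beta$ candidates is the head of one with delay at most $x$.

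(ii) No node is the head of more than $12\gamma\lambda$ candidates with delay at most $x$.

(iii) For every $k$ from $k_0$ up to the number of candidates, $\sum_{i\le k}h(X_i)\ge kz^2/4$.

We claim that $\mathcal E$ fails with probability at most $3n^{-8}$. Since $U_a\le q$ implies $X_a\le x$, statement (i) fails at a given node with probability at most $(1-q)^{\lambda/q}\le e^{-\lambda}$. Since $X_a\le x$ implies $U_a\le\gamma q$, and $\beta\gamma q\le2\gamma\lambda$, statement (ii) fails at a given node with probability at most $2^{-12\gamma\lambda}$.

For (iii), let $\bar X_i\ge X_i$ be the delay that the law $F$ assigns to the same uniform variable. The function $h$ is nonincreasing, so $h(X_i)\ge h(\bar X_i)$. By (1) it takes values in $[0,z]$. If $\bar X$ and $\bar Y$ are independent with law $F$, then
$$\mathbb E\,h(\bar X)\ \ge\ \mathbb E\,F(\min\{x-\bar X,\bar X\})\ =\ \Pr(\bar X+\bar Y\le x,\ \bar Y\le\bar X)\ \ge\ z^2/2 .$$
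By the Chernoff bound, (iii) fails for a given $k\ge k_0$ with probability at most $e^{-kz/16}\le e^{-\lambda}$. There are at most $n^2$ values of $k$, and the claim follows by a union bound.

*Step 3: from activations to ripe candidates.* Call candidate $i$ *ripe* if its head has at most $b$ neighbors $w$ with $t_w<s_i+x$. Let $M$ be the number of ripe candidates with $s_i+x<\tau_u$. Let $M'$ be the number of these whose delay is finite and satisfies $q<F(X_i)\le2q$.

On $\mathcal E$ we have $Q_u\le M'$. Indeed, let $v$ be counted by $Q_u$, with activating arc $(w,v)$. The delay of this arc exceeds $x$, and $w$ is among the first $b$ neighbors of $v$. If $w$ were not among the first $\beta$, then (i) would give $t_v\le t_w+x$, which is false. So the arc is a candidate. It is ripe because $b(v)\le b$, and it satisfies $t_w+x<\tau_v<\tau_u$.

Next we show that
$$\mathbb E\,M'\le4\gamma q\,\mathbb E\,M. \tag{4}$$
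This is immediate if $\gamma q>\frac12$, since $M'\le M$. Otherwise fix an arc $a=(w,v)$ of the fixed type. Let $B_a$ be the event that $a$ is counted by $M$, and let $B'_a$ be the same event evaluated with $X_a$ replaced by $\infty$.

If $X_a>x$, the value of $X_a$ affects no activation up to time $t_w+x$. Thus $B_a$ and $B'_a$ coincide on $\{X_a>x\}$, and $B'_a$ is independent of $X_a$. It follows that
$$\Pr(B_a)\ge(1-\gamma q)\Pr(B'_a)\ge\tfrac12\Pr(B'_a).$$
On the other hand, $a$ is counted by $M'$ with probability at most $2\gamma q\Pr(B'_a)$. Summing over $a$ gives (4).

*Step 4: many ripe candidates force a large $L_u$.* Condition on $\mathcal G$, and assume that $\mathcal E$ holds. Put $\theta=z^2/(48\gamma\lambda)$.

If candidate $i\le k$ has head $v$, then $t_v\le s_k+X_i$, so $F(s_k+x-t_v)\ge h(X_i)$. Moreover, $h(X_i)=0$ unless $X_i\le x$. By (ii) and (iii), for $k\ge k_0$,
$$\sum_{v\text{ neighbor of }u}F(s_k+x-t_v)\ \ge\ \frac1{12\gamma\lambda}\sum_{i\le k}h(X_i)\ \ge\ k\theta .$$
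Let $i_1<\dots<i_R$ be the ripe candidates. They are determined by $\mathcal G$. Since $s_{i_k}\ge s_k$ and the arcs into $u$ have independent delays, we obtain
$$\Pr(\tau_u>s_{i_k}+x\mid\mathcal G)\le e^{-k\theta}\qquad(k_0\le k\le R). \tag{5}$$
Writing $R'=\min\{R,1/\theta\}$ and summing over $k$, we get $\mathbb E[M\mid\mathcal G]\le k_0+R'$.

Let $\ell=\mathbb E[L_u\mid\mathcal G]$. If $R<2k_0$, then $R'\le2k_0$. Otherwise apply (5) with $k=\lceil R/2\rceil$. With conditional probability at least $1-e^{-R'\theta/2}\ge R'\theta/4$, we have $\tau_u\le s_{i_k}+x$.

In that case the head of each of $i_k,\dots,i_R$ has at most $b$ neighbors activated before $\tau_u$, by the definition of ripeness. A node is the head of at most $b$ candidates, so $L_u\ge R/(2b)\ge R'/(2b)$. Hence $\ell\ge R'^2\theta/(8b)$, that is,
$$R'\le\sqrt{8b\ell/\theta}\le(b+\ell)\sqrt{2/\theta}.$$
In both cases,
$$\mathbb E[M\mid\mathcal G]\le3k_0+(b+\ell)\sqrt{2/\theta}=O\big(\lambda(b+\ell)/z\big).$$

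Outside $\mathcal E$ we use $Q_u\le n$ and $M\le n^2$. Together with (4), this gives
$$\mathbb E\,Q_u=O\big((q/z)\,\lambda\,(b+\mathbb E\,L_u)\big)+O(n^{-6}).$$
Since $q/z\le K$, the lemma follows. $\square$

**Theorem 3** *Let each trace of $\Pi$ be generated by a delay process on an undirected graph with $r$ edge types, and let $K=\max_j\kappa_n(F_j)$. The backbone has at most $rnD$ arcs and leaves $O(rKn\log^3n/D)$ adopters of each trace unexplained in expectation. Moreover,*
$$\mathbb E\,\mathrm{opt}(\Pi)=O\big(r\,n\sqrt{KT}\,\log^{3/2}n\big).$$
*The constants depend only on $\gamma$.*

*Proof* Fix the seeds and a type, with the notation above. An adopter $v$ whose activating arc has this type contributes at most
$$1+\frac{\#\{\text{neighbors $u$ of $v$ with }\tau_u>\tau_v\}}{b(v)}$$
to the load. Let $q$ range over the powers of two in $[n^{-4},\frac12]$, and let $b$ range over the powers of two in $[1,2n]$.

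The intervals $(q,2q]$ cover all values of $F(X)$ above $2n^{-4}$. The expected number of arcs with a finite delay that is not covered is at most $2\gamma n^{-2}$. Each of them activates at most one node, so together they contribute $O(1)$ to the expected load.

Group the remaining adopters by the value of $q$ and by the value of $b$ with $b/2<b(v)\le b$. Their contribution is at most
$$n+\sum_b\sum_q\frac2b\sum_uQ_u .$$
By Lemma 3 and (3), $\mathbb E\sum_uQ_u=O(Kbn\log n)$ for each of the $O(\log^2n)$ pairs $(b,q)$. Adding over the types, the expected load is $O(rKn\log^3n)$. Now apply Lemma 1 with $D=\lceil(KT\log^3n)^{1/2}\rceil$. $\square$

### 4.4 Which delay laws obey the square-root law

Theorems 1 and 3 together give a characterization.

**Theorem 4** *Let all arcs have the same delay law $F$. The following are equivalent.*

*(a) For every $\delta>0$ there is a $C$ such that $\mathbb E\,\mathrm{opt}(\Pi)\le Cn^{1+\delta}\sqrt T$ for every undirected graph, every $T$, and every choice of seeds independent of the delays.*

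*(b) For every $\delta>0$ there is a $c>0$ such that $F^{(2)}(t)\ge cF(t)^{2+\delta}$ for all $t$.*

*Proof* Under (b) we have $\kappa_n(F)=O(n^{2\delta})$ for every $\delta>0$, and Theorem 3 gives (a).

Assume (a), and fix $\delta<\frac12$ and $t$ with $F(t)>0$. Apply Theorem 1 to a single copy of $K_{D,D}$. For all admissible $D$ and $T$ it gives
$$D/5\le C(2D)^\delta\sqrt T .$$
If $F^{(2)}(t)=0$, this fails for $D=\lfloor TF(t)\rfloor$ and large $T$. If $F^{(2)}(t)>\frac12$, there is nothing to prove. Otherwise the choice (2) gives
$$F^{(2)}(t)^{-(1-\delta)/2}\le C'\,F(t)^{-1/2}\,F^{(2)}(t)^{-1/4},$$
with $C'$ independent of $t$. Hence $F^{(2)}(t)\ge cF(t)^{2/(1-2\delta)}$. Since $\delta$ can be taken arbitrarily small, (b) follows. $\square$

When (b) fails, (a) thus fails already on a connected graph with one uniformly random seed per trace.

## 5 Network reconstruction

**Learning an explanation.** Suppose that $G$ is hidden and that the only sources are the seeds. As in Bonchi et al. (2013), we then look for an explanation inside the complete graph. For each node $v$ this is a hitting set problem, with one set of earlier nodes for each trace in which $v$ is an adopter. Let $A'$ be the result of running the greedy hitting set algorithm at every node. It uses neither the graph nor the model.

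**Proposition 1** *We have $|A'|\le(1+\ln T)\,\mathrm{opt}(\Pi)$. If the traces are independent and identically distributed, then $A'$ leaves at most $1+(\mathbb E|A'|+3n)\ln n/T$ adopters of a new trace unexplained in expectation.*

*Proof* The first claim is the usual guarantee of the greedy algorithm, since an explanation in $G$ is also one in the complete graph.

The second claim is Occam's razor (Blumer et al. 1987). Call a pair $(v,H)$ with $H\subseteq N\setminus\{v\}$ *bad* if, with probability more than $(|H|+3)\ln n/T$, the node $v$ is an adopter and no node of $H$ precedes it. A bad pair is consistent with all $T$ traces with probability at most $n^{-|H|-3}$. So no bad pair is consistent, except with probability $1/n$. Sum the error probabilities over $v$. $\square$

In the settings of Theorems 2 and 3, with $K$ and $r$ bounded and logarithmic factors ignored, $A'$ has about $n\sqrt T$ arcs at most and explains all but about $n/\sqrt T$ adopters of a new trace. It does so however many true edges it has missed.

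**Undetectable edges.** One might hope that timestamps and knowledge of the model reveal many more edges. For exponential delays they do not, even if all other edges are known.

**Theorem 5** *Let $G$ be undirected, with independent exponential delays of rates $w_{uv}=w_{vu}\in[1,W]$, and with seeds drawn from any fixed distribution. Let $0<\delta\le1$. For all but at most $11\Lambda n\sqrt T/\delta$ edges $e$, the distributions of $T$ independent timestamped traces on $G$ and on $G-e$ are within total variation distance $\delta$. If $W=1$, the factor $\Lambda$ can be replaced by $\sqrt\Lambda$.*

*Proof* Write $x_v(t)$ for the exposure of $v$ just before time $t$. This is its rate of activation while it is inactive. As before, $x_v=x_v(\tau_v)$. Given the seeds, a trace on $G$ has density
$$\prod_{v\text{ adopter}}x_v\ \cdot\ \exp\Big(-\sum_{\{u,v\}}w_{uv}|\tau_u-\tau_v|\Big),$$
where the sum is over the edges of the components that contain a seed. All expectations below refer to $G$.

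Fix an edge $e$ of rate $w$. If its endpoints are activated at different times, let $v$ be the later one and $u$ the earlier one, and put $a=w(\tau_v-\tau_u)$ and $y=w/x_v$. Otherwise put $a=y=0$. The likelihood ratio of $G-e$ to $G$ is $e^a(1-y)$. So the Hellinger affinity of the two distributions of one trace is
$$\alpha_e=\mathbb E\big[e^{a/2}\sqrt{1-y}\,\big].$$

The expected value of a predictable quantity at the activation of $v$ equals its expected integral against the rate $x_v(t)$. Applying this to $w/x_v(t)$ and to its square while $u$ is active, in both directions of $e$, gives
$$\mathbb E\,y=\mathbb E\,a,\qquad \mathbb E\,y^2=\mathbb E\int_{\tau_u}^{\tau_v}\frac{w^2}{x_v(t)}\,dt\ \ge\ \mathbb E[ay].$$
The inequality holds because exposure is nondecreasing. For $y\in[0,1]$ we have
$$e^{a/2}\sqrt{1-y}\ \ge\ \Big(1+\frac a2\Big)\Big(1-\frac{y+y^2}2\Big)\ \ge\ 1+\frac{a-y}2-\frac{y^2}2-\frac{ay}2 .$$
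Therefore
$$1-\alpha_e\le\mathbb E\,y^2=h_{uv}+h_{vu},\qquad\text{where } h_{uv}=\mathbb E\big[(w_{uv}/x_v)^2;\ \tau_u<\tau_v<\infty\big].$$
The total variation distance for $T$ traces is at most $(1-\alpha_e^{2T})^{1/2}\le(2T(1-\alpha_e))^{1/2}$. It thus suffices to bound the number of arcs with $h_{uv}>\delta^2/(4T)$.

Take the distributions of Sect. 4.2, and call an arc $(u,v)$ *heavy* if $\mu_{v,j}(u)>1/D$ for some $j$. There are at most $nJD$ heavy arcs. If $(u,v)$ is not heavy and $u\in P_\phi(v)$, then
$$w_{uv}/x_v\le\min\{1,w_{uv}/2^{j(v)}\}\le S_{v,j(v)}/D .$$
The ratios $w_{uv}/x_v$ over $u\in P_\phi(v)$ add up to $1$. The activation order is $1$-fair, so by Lemma 2 the sum of $h_{uv}$ over the arcs that are not heavy is at most $6\Lambda n/D$.

The number of arcs to be counted is therefore at most
$$nJD+\frac{24\Lambda nT}{D\delta^2}.$$
Take $D=\lceil5\sqrt T/\delta\rceil$ in general, and $D=\lceil5\sqrt{\Lambda T}/\delta\rceil$ if $W=1$. $\square$

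**Corollary 1** *In the setting of Theorem 5, let $G$ have average degree $d$. An algorithm that outputs the correct graph with probability at least $2/3$, both on $G$ and on each graph $G-e$, needs $\Omega(d^2/\Lambda^2)$ traces. If $W=1$, it needs $\Omega(d^2/\Lambda)$ traces.*

*Proof* For each of the $nd/2$ edges the total variation distance must be at least $1/3$. Apply Theorem 5 with $\delta=1/4$. $\square$

## 6 Conclusions

On any undirected graph, the expected number of arcs needed to explain $T$ traces grows at most like $n\sqrt T$, up to logarithmic factors, provided that the process is fair or has bounded latency. For identically distributed continuous delays, the law is decided by comparing one delay with the sum of two. With exponential delays, the same quantity bounds the number of edges that any statistical test can detect.

Our results concern traces that record the order of activation, and they need not hold when the data name the parent of each adopter. They also concern complete explanations. A backbone that leaves few adopters unexplained may still have low coverage before it is patched, because one missing arc can cut off many descendants.

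Several questions remain. Can the logarithmic factors be removed for exponential delays? Does the law extend to epidemics with recovery, where the delays leaving a node are dependent? What is the exact growth rate for the delay laws that violate the criterion of Theorem 4? Finally, does Theorem 5 extend to other laws of bounded latency?
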